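# Tight Round Complexity of Trust-Score Optimization with Arbitrary Johnson–Lindenstrauss Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust scores let a server with a reference loss tolerate a Byzantine majority, and Johnson–Lindenstrauss (JL) transforms let it compute these scores from compressed messages. The known guarantee for the resulting method, Grad-BANT, covers dense sketches and loses a factor $M/(\beta G)$, where $G$ of $M$ workers are honest and $\beta$ is the momentum. In this paper, we determine how far this guarantee can be improved. On long runs the true loss is $\sqrt{M/G}$ for every $\beta$, and momentum adds only a cube-root term. Our upper bound holds for every linear JL transform, and an explicit attack matches it up to universal constants. We also characterize the sets on which the JL property alone gives a uniform guarantee. For sets of Gaussian width $W$ in $\mathbb R^n$, the required failure exponent is $W\sqrt n$, whereas $W^2$ suffices for Gaussian matrices.

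## 1 Introduction

Distributed training with unreliable participants is commonly modeled by the problem
$$\min_{x\in\mathbb R^n}\Big\{f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x)\Big\},$$
where $\mathcal G$ is an unknown set of $G$ honest workers among $M$. The other workers are Byzantine and may send anything.

When the Byzantine workers can form a majority, a standard defense is to compare their messages with a reference loss $f_0$ held by the server [1, 2]. Bant [3] turns these comparisons into normalized weights and smooths them with momentum $\beta$. Shestakov, Aletov and Beznosikov [4] combine this rule with JL transforms [5] in the method Grad-BANT. Both analyses lose a factor $M/(\beta G)$. Without compression, AutoBant [3] avoids this factor by solving an auxiliary problem in each round.

The high-probability theorem of [4] also uses more than the JL property. It needs Frobenius-norm and operator-norm estimates, which must be verified separately for each construction. Like [6], it takes a union bound over the rounds. Extra hypotheses are common elsewhere in sketching too. Bounds for matrix products use moment conditions [7, 8], and extensions of Gordon's theorem [9] use restricted isometry at many scales [10].

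These results leave open which losses are real and what the JL property gives by itself.

**Our contributions.** In this paper, we

- Prove that Grad-BANT converges with every linear JL transform, even one with constant failure probability, and replace $M/(\beta G)$ by $\sqrt{M/G}$ on long runs (Theorem 1);
- Match this bound by an attack, for all values of $M/G$ and $\beta$, and show that the error floor of [4] is exact over the class of JL transforms (Theorems 2 and 3);
- Characterize the worst distortion of a JL transform on an arbitrary set, and find the sharp substitute for Gordon's theorem (Theorem 4 and Corollary 1).

## 2 Algorithm and Upper Bound

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\hat u=u/\|u\|$, with $\hat 0=0$. The letters $c,C$ denote positive universal constants that may change between occurrences. The honest fraction is $\alpha=G/M$. All functions are differentiable, and our assumptions are those of [4].

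**Assumption 1 (Smoothness).** The gradient of $f_0$ is $L$-Lipschitz, and $f_0(x^0)-\inf f_0\le\Delta$.

**Assumption 2 (Data similarity).** For some $\delta_1,\delta_2\ge0$ and all $x$,
$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_1+\delta_2\|\nabla f(x)\|^2.$$

**Assumption 3 (Reference accuracy).** For some $\eta_0\ge0$, $\eta_1\in[0,1)$ and all $x$,
$$\|\nabla f_0(x)-\nabla f(x)\|^2\le\eta_0+\eta_1\|\nabla f(x)\|^2.$$

### 2.2 JL Transforms

Throughout, $\varepsilon\in(0,1)$, $\delta\in(0,1/25]$ and $\ell=\log(1/\delta)$.

**Definition 1.** A random matrix $S$ with $n$ columns is an $(\varepsilon,\delta)$-JL transform if, for every $x\in\mathbb R^n$,
$$\mathbb P\big[\,\big|\|Sx\|^2-\|x\|^2\big|>\varepsilon\|x\|^2\big]\le\delta.$$

We assume neither unbiasedness nor finite moments. The role of the compression ratio is played by
$$\rho=1+\frac{\varepsilon^2n}{\ell}.$$
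A Gaussian matrix with $k\ge C\varepsilon^{-2}$ rows is a JL transform with $\ell$ of order $k\varepsilon^2$, so that $\rho$ has order $1+n/k$.

**Lemma 1 (Lifted energy).** Let $C_0=6400$. For every $(\varepsilon,\delta)$-JL transform $S$ and every fixed matrix $V$ with $n$ rows,
$$\mathbb P\big[\|S^\top SV\|_F^2>C_0\rho\|V\|_F^2\big]\le4\delta^{3/4}.$$

The corresponding estimate in [4] passes through $\|S\|^2$. For a general JL transform, that route loses a factor of order $1/\varepsilon$ (see Appendix B).

### 2.3 Grad-BANT

**Algorithm 1 (Grad-BANT [4]).** Fix $\gamma>0$ and $\beta\in(0,1]$, and set $\omega_i^{-1}=1/M$. For $t=0,\dots,T-1$:

1. Draw a fresh copy $S_t$ of $S$. Each honest worker sends $y_i^t=S_t\nabla f_i(x^t)$.
2. Compute $u_i^t=S_t^\top y_i^t$, the score $\theta_i^t=\langle\nabla f_0(x^t),u_i^t\rangle-\frac{L\gamma}2\|u_i^t\|^2$, and $q_i^t=\max\{\theta_i^t,0\}$.
3. Let $Q^t=\sum_iq_i^t$. Set $p_i^t=q_i^t/Q^t$ if $Q^t>0$, and $p_i^t=1/M$ otherwise.
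4. Set $\omega^t=(1-\beta)\omega^{t-1}+\beta p^t$ and $x^{t+1}=x^t-\gamma\sum_{i:\,\theta_i^t>0}\omega_i^tu_i^t$.

Byzantine messages may depend on everything except future sketches. We also consider the *top-score variant*, in which $\omega^t$ puts all its mass on one worker with the largest score. This is Zeno's selection rule [1] with a single retained message.

For a target squared gradient norm $\tau>0$, put
$$d=1-\eta_1-\varepsilon^2,\qquad m=d\tau-\eta_0,\qquad v=(1+\delta_2)\tau+\delta_1,\qquad N=\frac{\rho L\Delta v}{m^2}.$$
The cost of the Byzantine workers is described by the function
$$\Psi(N)=\min\left\{\frac MG N,\ \max\left\{\sqrt{\frac MG}\,N,\ \Big(\frac{M}{\beta G}\Big)^{1/3}N^{2/3}\right\}\right\}.$$

**Theorem 1.** Let Assumptions 1–3 hold and let $m>0$. Run Algorithm 1 with any $(\varepsilon,\delta)$-JL transform and $\gamma=m/(2C_0L\rho v)$. If $T\ge C\Psi(N)$, then with probability at least $1-e^{-T/32}$, more than half of the iterates $x^0,\dots,x^{T-1}$ satisfy
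$$\|\nabla f(x^t)\|^2<\tau.$$
For the top-score variant, $T\ge CN$ suffices.

The proof is in Appendix C. For comparison, the analysis in [4] needs order $\frac{M}{\beta G}N$ rounds, dense sketches, and a number of rows that grows with $\log T$. It bounds the mean of the squared gradient norms, while Theorem 1 bounds their median.

Since only Definition 1 is used, Theorem 1 also covers the structured, per-layer and Kronecker sketches of [4] whenever they satisfy it. No further concentration estimates are needed.

## 3 Lower Bounds

The server knows $f_0$ and could minimize it without the workers. A lower bound on the number of rounds must therefore restrict how the iterate moves.

We call a method *screened* if each of its steps has the form $-\sum_i\omega_i\gamma_iu_i$. Here $\omega$ is a probability vector, $\gamma_i>0$, and the sum includes only messages with
$$\langle\nabla f_0(x^t),u_i\rangle>\frac{L\gamma_i}2\|u_i\|^2.$$
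The weights and stepsizes may depend on $f_0$, the history, the current sketch and all messages. Algorithm 1 and its top-score variant are screened.

### 3.1 Number of Rounds

Write $H=1+\delta_1/\tau$ and $\bar m=(1-\eta_1)\tau-\eta_0=m+\varepsilon^2\tau$.

**Theorem 2.** Let $n\ge2$, $M\ge G\ge2$, $0<\tau\le L\Delta$ and $\bar m>0$. Consider one of the following sketches, with the indicated value of $R$:

- (a) any random matrix with $k\le n$ rows, and $R=n/k$;
- (b) a Gaussian matrix with $k\le n$ rows, and $R=\min\{nH/k,\,n\}$;
- (c) a particular $(\varepsilon,\delta)$-JL transform with $O(\varepsilon^{-2}\ell)$ rows, and $R=\rho H$.

Put $N_-=RL\Delta\tau/\bar m^2$. There is a convex instance satisfying Assumptions 1–3 with the following two properties.

1. For every $\gamma>0$, $\beta\in(0,1]$ and $T\le c\Psi(N_-)$, some attack on Algorithm 1 keeps $\|\nabla f(x^t)\|^2=\tau$ for all $t\le T$, with probability at least $9/10$.
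2. The same conclusion holds for every screened method and every $T\le cN_-$, with the Byzantine workers sending zero.

If $m\ge\varepsilon^2\tau$ and $\delta_2\le H$, then $N_-\ge N/8$ in case (c). In this range, the worst-case round complexity over all JL transforms is
$$\Theta(\Psi(N))\ \text{ for Grad-BANT},\qquad\Theta(N)\ \text{ for the best screened method}.$$
By case (b), the same holds for the Gaussian sketches of [4] when, in addition, $H\le k\le n$.

In the attack, every Byzantine worker sends a shrunken copy of the best honest message. The copies pass the score test and collect most of the weight, but they contribute little progress.

### 3.2 Error Floor

When $d>0$, Theorem 1 reaches every target $\tau>\eta_0/d$. Neither the condition $d>0$ nor this floor can be improved.

**Theorem 3.** Let $n\ge2$, $\tau>0$ and $d\tau\le\eta_0$. There exist an $(\varepsilon,\delta)$-JL transform and a strongly convex quadratic instance, satisfying Assumptions 1–3 with some finite $\Delta$, such that $\|\nabla f(x^0)\|^2=\tau$ and no screened method ever moves when the Byzantine workers send zero.

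The transform in this example is biased. For unbiased sketches with a bounded second moment, [4] obtains the smaller floor $\eta_0/(1-\eta_1)$ in expectation.

## 4 Uniform Guarantees

A worker who sees the sketch can choose a vector that depends on it. Controlling such vectors requires a guarantee that is uniform over a set. The method behind Lemma 1 determines when the JL property provides one.

For a nonempty compact set $\mathcal X\subset\mathbb R^n$, define
$$D_S(\mathcal X)=\max_{x\in\mathcal X}\big|\|Sx\|^2-\|x\|^2\big|,\qquad\|w\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle w,x\rangle|.$$

**Definition 2 (Detection constant).** For $q\in(0,1)$, let $\chi_q(\mathcal X)$ be the infimum of the numbers $b>0$ for which some random unit vector $y$ satisfies
$$\mathbb P\big[\,b\,|\langle w,y\rangle|\ge\|w\|_{\mathcal X}\big]\ge q\qquad\text{for every }w\in\mathbb R^n.$$

This is a version in probability of Pietsch's domination condition [11].

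**Theorem 4.** Let $\mathcal X\subset\mathbb R^n$ be nonempty and compact.

1. For every $q\in(0,1)$, every $(\varepsilon,\delta)$-JL transform satisfies $D_S(\mathcal X)\le\varepsilon\chi_q(\mathcal X)^2$ with probability at least $1-2\delta/q^2$.
2. For every $0<b<\chi_\delta(\mathcal X)$, some $(\varepsilon,\delta)$-JL transform satisfies $D_S(\mathcal X)\ge\varepsilon b^2$ with probability one. Moreover, $S^\top S-I$ has rank one.

Taking $q=\delta^{1/3}$, the two bounds differ only by a factor of three in $\ell$. In this sense, rank-one perturbations of the identity are the worst JL transforms for every set.

The Gaussian width of $\mathcal X$ is $\mathbb E\max_{x\in\mathcal X}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector.

**Corollary 1 (Sharp substitute for Gordon's theorem).** For $W\ge1$, set
$$D_*=\varepsilon\Big(1+\frac n\ell\min\Big\{1,\frac{W^2}\ell\Big\}\Big).$$

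1. If $\mathcal X$ lies in the unit ball and has width at most $W$, then every $(\varepsilon,\delta)$-JL transform satisfies $D_S(\mathcal X)\le CD_*$ with probability at least $1-8\sqrt\delta$.
2. If $\delta\le1/n$, then some such set and transform satisfy $D_S(\mathcal X)\ge cD_*$ with probability one.

Thus, for $W\le\sqrt n$ and $\delta\le1/n$, the JL property guarantees distortion $O(\varepsilon)$ on all such sets exactly when $\ell=\Omega(W\sqrt n)$. For Gaussian matrices, $\ell=\Omega(W^2)$ is enough [9].

## 5 Conclusion

We found the worst-case round complexity of Grad-BANT over all JL transforms. The dependence on compression and additive heterogeneity in [4] is tight over this class, and so is the error floor. The factor $M/(\beta G)$ is not. Normalized trust scores cost $\Psi(N)$ rounds, while selecting the top score costs $N$, which is optimal among screened methods. We also characterized the uniform guarantees that follow from the JL property alone.

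We do not claim that the round bounds match in the window $0<m<\varepsilon^2\tau$ just above the floor, or when $\delta_2$ is much larger than $1+\delta_1/\tau$.

## Appendix A. Technical Statements

We use four standard facts.

- **(F1) Sudakov's inequality [12].** A set of Gaussian width at most $W$ contains an $r$-net of size at most $\exp(CW^2/r^2)$.
- **(F2) Vapnik–Chervonenkis theorem [12].** For every probability measure on the unit sphere of $\mathbb R^n$ and every $a\in(0,1)$, there is a list of at most $Cn/a^2$ unit vectors whose empirical measure is within $a$ of it on every half-space.
- **(F3) Spherical caps [13].** If $y$ is uniform on the unit sphere, then $\mathbb P[|y_1|>s]\le2e^{-ns^2/2}$.
- **(F4) Random projections [14].** Let $U$ consist of $k$ rows of a Haar orthogonal matrix of order $n$. If $k\ge\min\{n,C\varepsilon^{-2}\ell\}$, then $\sqrt{n/k}\,U$ is an $(\varepsilon,\delta)$-JL transform.

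Set $\Lambda=1+16n/\ell$.

**Lemma 2.** If $y$ is uniform on the unit sphere, then for every $w\in\mathbb R^n$,
$$\mathbb P\big[\langle y,w\rangle^2\ge\|w\|^2/\Lambda\big]\ge\delta^{1/4}.$$

*Proof.* Assume that $w$ is the first basis vector, and write $y=\hat\xi$ with $\xi$ standard Gaussian. Let $a=\ell/16$ and $Z=\sum_{j\ge2}\xi_j^2$. The event in question is $\xi_1^2\ge aZ/n$.

The function $F(s)=\mathbb P[\xi_1^2\ge s]$ is convex and decreasing on $[0,\infty)$. Two applications of Jensen's inequality give
$$\mathbb EF(aZ/n)\ge F(a)=e^{-a/2}\,\mathbb Ee^{-\sqrt a|\xi_1|}\ge e^{-a/2-\sqrt{2a/\pi}}\ge e^{-\ell/4}.$$
The last step uses $\ell\ge1$. ∎

**Lemma 3.** For a nonzero matrix $B$ and a standard Gaussian vector $\xi$,
$$\mathbb P\big[\|B\xi\|^2\le\|B\|_F^2/50\big]\le1/4.$$

*Proof.* Normalize so that the squared singular values $\lambda_j$ of $B$ sum to one. Markov's inequality for $e^{-25\|B\xi\|^2}$ bounds the probability by
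$$e^{1/2}\prod_j(1+50\lambda_j)^{-1/2}\le\sqrt{e/51}<1/4.\qquad∎$$

## Appendix B. JL Statements

Write $E=S^\top S-I$. For fixed unit vectors $x,y$, Definition 1 applied to $x+y$ and $x-y$ gives, by polarization,
$$\mathbb P\big[|\langle y,Ex\rangle|>\varepsilon\big]\le2\delta.\tag{1}$$
By Fubini's theorem, (1) also holds for random unit vectors independent of $S$. We choose these vectors so that they detect a bad realization of $S$. Testing a sketch on random inputs is familiar from JL lower bounds [15].

### B.1 The lifted energy

*Proof of Lemma 1.* Assume that $\|V\|_F=1$. Let $\xi$ be standard Gaussian, let $x=V\xi/\|V\xi\|$, and let $y$ be uniform on the sphere, with $S,\xi,y$ independent.

Fix a realization of $S$ for which $\|EV\|_F^2>200\varepsilon^2\Lambda$. Markov's inequality gives $\mathbb P[\|V\xi\|^2>4]\le1/4$. Together with Lemma 3, this shows that with probability at least $1/2$,
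$$\|Ex\|^2\ge\|EV\|_F^2/200>\varepsilon^2\Lambda.$$
For each such $x$, Lemma 2 gives $|\langle y,Ex\rangle|>\varepsilon$ with probability at least $\delta^{1/4}$. Comparing with (1), we obtain
$$\mathbb P\big[\|EV\|_F^2>200\varepsilon^2\Lambda\big]\le\frac{2\delta}{\delta^{1/4}/2}=4\delta^{3/4}.$$
Outside this event, $\|S^\top SV\|_F^2\le2+400\varepsilon^2\Lambda\le6400\rho$. ∎

The operator norm does not obey the same bound. If $w$ is uniform on the sphere, then by (F3) the matrix
$$S=\Big(I+\frac{\varepsilon n}{4\ell}ww^\top\Big)^{1/2}\tag{2}$$
is an $(\varepsilon,\delta)$-JL transform, and $\|S\|^2=1+\varepsilon n/(4\ell)$.

### B.2 Distortion on a set

*Proof of Theorem 4.* For the first claim, take $b>\chi_q(\mathcal X)$ and two independent copies $y,y'$ of the vector in Definition 2. Fix $S$, and suppose that $|\langle x,Ex\rangle|>\varepsilon b^2$ for some $x\in\mathcal X$.

Then $\|Ex\|_{\mathcal X}>\varepsilon b^2$, so $|\langle Ex,y\rangle|>\varepsilon b$ with probability at least $q$. Since $E$ is symmetric, each such $y$ has $\|Ey\|_{\mathcal X}>\varepsilon b$. Hence $|\langle Ey,y'\rangle|>\varepsilon$ with conditional probability at least $q$. By (1),
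$$q^2\,\mathbb P[D_S(\mathcal X)>\varepsilon b^2]\le2\delta.$$
It remains to let $b$ decrease to $\chi_q(\mathcal X)$.

For the second claim, let $0<b<\chi_\delta(\mathcal X)$. For each $w$ with $\|w\|_{\mathcal X}=b$, let $\mathcal M_w$ be the set of probability measures $\mu$ on the sphere such that
$$\mu\{y:|\langle w,y\rangle|\ge1\}\ge\delta.$$
These sets are weakly closed by the portmanteau theorem. Their intersection is empty, since otherwise homogeneity would give $\chi_\delta(\mathcal X)\le b$. By weak compactness, some finite family $\mathcal W$ already has an empty intersection.

Consider the game with payoff $\mathbf 1[|\langle w,y\rangle|\ge1]$, where the minimizer chooses $w\in\mathcal W$ and the maximizer chooses a unit vector $y$. The maximizer has only finitely many distinct payoff vectors, and the value is less than $\delta$. The minimax theorem gives a random $w\in\mathcal W$ such that
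$$\mathbb P[|\langle w,y\rangle|\ge1]<\delta\qquad\text{for every unit vector }y.$$
Then $S=(I+\varepsilon ww^\top)^{1/2}$ is an $(\varepsilon,\delta)$-JL transform, and $D_S(\mathcal X)=\varepsilon\|w\|_{\mathcal X}^2=\varepsilon b^2$. ∎

*Proof of Corollary 1.* Since $\|w\|_{\mathcal X}\le\|w\|$, Lemma 2 gives $\chi_{\delta^{1/4}}(\mathcal X)^2\le\Lambda$. With Theorem 4, this proves the first claim when $W^2\ge\ell$.

Suppose that $W^2<\ell$. By (F1), $\mathcal X$ contains an $r$-net $\mathcal N$ with $r=CW/\sqrt\ell$ and $|\mathcal N|\le\delta^{-1/4}$. Thus
$$\|w\|_{\mathcal X}\le2\max\{\|w\|_{\mathcal N},\,r\|w\|\}.$$
With probability $1/2$, let $y$ be uniform on the sphere. Otherwise, let $y$ be the direction of a uniformly chosen net point, taking any direction for the point zero. The first choice detects $r\|w\|$ by Lemma 2. The second detects $\|w\|_{\mathcal N}$ whenever it selects a maximizer. For $q=\delta^{1/4}/2$, this gives
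$$\chi_q(\mathcal X)\le2\max\{1,r\sqrt\Lambda\}.$$
Theorem 4 now proves the first claim.

For the second claim, the matrix $\sqrt{1+\varepsilon}\,I$ has distortion $\varepsilon$ on a single unit vector. It remains to attain the other term of $D_*$.

By (F2) with $a=\delta/4$ and by (F3), there are unit vectors $w_1,\dots,w_K$, with $K\le Cn/\delta^2$, such that a uniformly chosen member $w$ satisfies
$$\mathbb P[\langle w,x\rangle^2>4\ell/n]\le2\delta^2+\delta/2\le\delta\qquad\text{for every unit vector }x.$$
With this $w$, the matrix (2) is again an $(\varepsilon,\delta)$-JL transform.

Since $\delta\le1/n$, we have $\log K\le C\ell$. The set $\mathcal X=\{sw_1,\dots,sw_K\}$ has width at most $s\sqrt{2\log K}$, which is at most $W$ for $s=\min\{1,cW/\sqrt\ell\}$. Its distortion always equals $s^2\varepsilon n/(4\ell)$. ∎

## Appendix C. Byzantine-robust Analysis

Define
$$\kappa(T)=\max\Big\{\alpha,\ \sqrt{\alpha\min\{1,\beta T\}}\Big\}.$$
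The increasing function
$$T\kappa(T)=\max\big\{\alpha T,\ \min\{\sqrt\alpha\,T,\ \sqrt{\alpha\beta}\,T^{3/2}\}\big\}$$
has inverse $\Psi$. Also, $\Psi(aN)\le a\Psi(N)$ for $a\ge1$, and the reverse inequality holds for $a\le1$.

### C.1 Descent and convergence

We start from the descent inequality of [4]. Smoothness of $f_0$ and convexity of the squared norm give
$$f_0(x^{t+1})\le f_0(x^t)-\gamma\sum_{i:\,\theta_i^t>0}\omega_i^t\Big(\langle\nabla f_0(x^t),u_i^t\rangle-\frac{L\gamma}2\|u_i^t\|^2\Big).$$
Summing over the rounds, we obtain
$$\gamma P\le\Delta,\qquad\text{where }P=\sum_{t<T}\langle\omega^t,q^t\rangle.\tag{3}$$

The analysis in [4] bounds each term of $P$ separately and discards the past weights. We keep them. Large total scores give progress directly, while small total scores let the honest workers accumulate weight.

**Lemma 4 (Accumulated progress).** Let $q^0,\dots,q^{T-1}$ be arbitrary nonnegative vectors, and define the weights as in Algorithm 1. Suppose that $\sum_{i\in\mathcal G}q_i^t\ge G\theta>0$ on a set $J$ of at least $T/8$ rounds. Then
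$$P\ge\frac{\theta\,T\kappa(T)}{1100}.$$

*Proof.* Let $\bar Q$ be a median of $(Q^t)_{t\in J}$. At least $T/16$ rounds in $J$ have $Q^t\ge\bar Q$, and at least $T/16$ have $Q^t\le\bar Q$.

*Large total scores.* With the convention $0/0=0$, we claim that
$$\sum_{t,i}\frac{p_i^t}{\omega_i^t}\le MT.$$
This is immediate for $\beta=1$. For $\beta<1$, all weights are positive, and
$$\frac{p_i^t}{\omega_i^t}=1+\frac{1-\beta}\beta\Big(1-\frac{\omega_i^{t-1}}{\omega_i^t}\Big)\le1+\frac{1-\beta}\beta\log\frac{\omega_i^t}{\omega_i^{t-1}}.$$
The logarithms sum to $\sum_i\log(M\omega_i^{T-1})$, which is nonpositive by concavity. This proves the claim.

Since $Q^tp_i^t=q_i^t$, the Cauchy–Schwarz inequality now gives
$$\Big(\sum_t\sqrt{Q^t}\Big)^2=\Big(\sum_{t,i}\sqrt{Q^t}\,p_i^t\Big)^2\le P\sum_{t,i}\frac{p_i^t}{\omega_i^t}\le MTP.$$
Keeping only the rounds with $Q^t\ge\bar Q$, we get
$$P\ge\frac{T\bar Q}{256M}.\tag{4}$$
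Since $\bar Q\ge G\theta$, this already yields $P\ge\alpha\theta T/256$.

*Small total scores.* Let $J'=\{t\in J:Q^t\le\bar Q\}$. Divide the rounds into $K$ intervals of length at most $\lfloor1/\beta\rfloor$, where
$$K\le1+2\beta T\le3\max\{1,\beta T\}.$$
If $s\le t$ lie in the same interval $I$, then $(1-\beta)^{t-s}\ge1/e$, with $0^0=1$. Unrolling the weight recursion therefore gives, for $t\in I$,
$$\omega_i^t\ge\frac{\beta}{e\bar Q}\sum_{s\in I\cap J',\ s\le t}q_i^s.$$
Multiply by $q_i^t$, sum, and apply Cauchy–Schwarz over the $KG$ pairs $(I,i)$ with $i\in\mathcal G$:
$$P\ge\frac\beta{2e\bar Q}\sum_I\sum_{i\in\mathcal G}\Big(\sum_{t\in I\cap J'}q_i^t\Big)^2\ge\frac\beta{2e\bar Q}\cdot\frac{(G\theta T/16)^2}{KG}\ge\frac{G\theta^2T\min\{1,\beta T\}}{1536\,e\,\bar Q}.\tag{5}$$

Multiplying (4) and (5) eliminates $\bar Q$. Since $256\cdot1536\,e<1100^2$, we obtain
$$P\ge\frac{\theta T\sqrt{\alpha\min\{1,\beta T\}}}{1100}.\qquad∎$$

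*Proof of Theorem 1.* Condition on the history before $S_t$ is drawn. Write $g=\nabla f(x^t)$, $g_0=\nabla f_0(x^t)$ and $r=\|g\|^2$. Let $V$ have the honest gradients as its columns. Assumption 2 gives
$$\|V\|_F^2\le G\big((1+\delta_2)r+\delta_1\big).$$

Call the round *good* if
$$\langle S_tg_0,S_tg\rangle\ge\langle g_0,g\rangle-\varepsilon\|g_0\|\|g\|\quad\text{and}\quad\|S_t^\top S_tV\|_F^2\le C_0\rho\|V\|_F^2.$$
By (1) and Lemma 1, a round is good with conditional probability at least $1-2\delta-4\delta^{3/4}\ge1/2$.

As in [4], the inequality $2\varepsilon\|g_0\|\|g\|\le\|g_0\|^2+\varepsilon^2r$ and Assumption 3 imply
$$2\langle g_0,g\rangle-2\varepsilon\|g_0\|\|g\|\ge(1-\varepsilon^2)r-\|g_0-g\|^2\ge dr-\eta_0.$$
In a good round with $r\ge\tau$, it follows that
$$\frac1G\sum_{i\in\mathcal G}q_i^t\ge\frac{dr-\eta_0}2-\frac{L\gamma C_0\rho}2\big((1+\delta_2)r+\delta_1\big)\ge\frac r\tau\cdot\frac{m-L\gamma C_0\rho v}2\ge\frac m4.$$

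Let $T_+$ count the rounds with $r\ge\tau$, and let $J$ be the set of good rounds among them. The Azuma–Hoeffding inequality gives
$$|J|\ge T_+/2-T/8$$
with probability at least $1-e^{-T/32}$. On this event, suppose that $T_+\ge T/2$. Then $|J|\ge T/8$. Lemma 4 with $\theta=m/4$, together with (3), yields
$$T\kappa(T)\le\frac{4400\Delta}{\gamma m}=8800\,C_0N.$$
Hence $T\le8800\,C_0\Psi(N)$, which contradicts the hypothesis when $C$ is large enough.

For the top-score variant, each round in $J$ contributes at least $m/4$ to $P$. Thus (3) gives $T\le64\,C_0N$, and the same contradiction applies. ∎

### C.2 Hard instances

In both constructions, $\eta=\eta_1+\eta_0/\tau$.

*Proof of Theorem 2.* **The instance.** Since $\bar m>0$, we have $\eta<1$. Put $\lambda=1-\sqrt\eta$ and $h=\lambda\sqrt\tau/L$. Define a convex function $\phi$ by
$$\phi(0)=0,\qquad\phi'(s)=\min\{1,\max\{0,s/h\}\}.$$
For orthonormal vectors $z,z'$ to be chosen below, let
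$$f(x)=\sqrt\tau\,\phi(\langle z,x\rangle),\qquad f_0=\lambda f,\qquad f_i(x)=f(x)+\sigma_i\sqrt{\delta_1}\,\langle z',x\rangle.$$
Here $|\sigma_i|\le1$ and $\sum_{i\in\mathcal G}\sigma_i=0$. In the *homogeneous* instance, all $\sigma_i$ vanish. In the *heterogeneous* instance, they are formed from pairs $(1,-1)$ and, if $G$ is odd, one triple $(1,-\frac12,-\frac12)$.

Choose $x^0$ with $f_0(x^0)=\Delta$. Assumptions 1 and 2 hold by construction. Assumption 3 holds because $\|\nabla f_0-\nabla f\|^2=\eta\|\nabla f\|^2$ and $\|\nabla f\|^2\le\tau$.

Let $g_0=\lambda\sqrt\tau\,z$. On the hyperplane $\langle z,x\rangle=h$, the value of $f_0$ is $\lambda^2\tau/(2L)\le\Delta/2$. All the functions are therefore affine on the half-space
$$\mathcal A=\{x:\langle g_0,x^0-x\rangle\le\Delta/2\}.$$
There, $\|\nabla f\|^2=\tau$, $\nabla f_0=g_0$, and the honest gradients are $g_i=\sqrt\tau\,z+\sigma_i\sqrt{\delta_1}\,z'$.

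**Progress of an accepted message.** If $u$ passes the score test at a point of $\mathcal A$ with stepsize $\gamma$, then $\gamma<2\langle g_0,u\rangle/(L\|u\|^2)$. Consequently,
$$0<\gamma\langle g_0,u\rangle\le\frac2L\langle g_0,\hat u\rangle^2.$$
For $i\in\mathcal G$, put $a_i^t=S_t^\top S_tg_i$, which equals $u_i^t$ while $x^t\in\mathcal A$. Define
$$b_t=\frac2L\max_{i\in\mathcal G}\langle g_0,\hat a_i^t\rangle^2.$$
We show that in each of the three cases the instance can be chosen so that
$$\mathbb E\max_{i\in\mathcal G}\langle z,\hat a_i^t\rangle^2\le C/R.\tag{6}$$
Let $\Pi$ be the orthogonal projector onto the row space of $S_t$. Each $a_i^t$ lies in this space.

*Case (a).* Since $\operatorname{tr}\mathbb E\Pi\le k$, some unit vector $z$ has $\mathbb E\|\Pi z\|^2\le k/n$. The homogeneous instance with this $z$ satisfies (6).

*Case (b).* Use the heterogeneous instance, for which $\langle z,\hat g_i\rangle^2\le4/H$. The law of $\hat a_i^t$ is invariant under orthogonal maps that fix $g_i$. Its second-moment matrix therefore has an eigenvalue at most $\mathbb E\|\Pi\hat g_i\|^2=k/n$ along $g_i$, and eigenvalues at most $1/(n-1)$ on the orthogonal complement. Hence
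$$\mathbb E\langle z,\hat a_i^t\rangle^2\le\frac{4k}{nH}+\frac1{n-1}.$$
There are at most three distinct vectors $g_i$, so (6) follows.

*Case (c).* Let $n'=n-1$ and $k'=\min\{n',\lceil C\varepsilon^{-2}\ell\rceil\}$, with $C\ge4$ large enough for (F4). Take
$$S=\operatorname{blockdiag}\big(1,\sqrt{n'/k'}\,U\big),$$
where $U$ consists of $k'$ rows of a Haar orthogonal matrix of order $n'$. This is an $(\varepsilon,\delta)$-JL transform with $k'+1$ rows. Both $n'/k'$ and $n/(k'+1)$ are at least $c\rho$.

If $\delta_1\le\tau$, then $H\le2$ and case (a) applies. Otherwise, use the heterogeneous instance with $z,z'$ equal to the first two basis vectors. Let $Y$ be the squared norm of the first column of $U$. Then
$$\max_{i\in\mathcal G}\langle z,\hat a_i^t\rangle^2\le\frac{4\tau}{\delta_1}\Big(\frac{k'}{n'}\Big)^2\frac1Y.$$
If $k'=n'$, then $Y=1$. Otherwise $k'\ge4$ and $Y\sim\mathrm{Beta}(k'/2,(n'-k')/2)$, so
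$$\mathbb EY^{-1}=\frac{n'-2}{k'-2}\le\frac{2n'}{k'}.$$
This proves (6) in the last case.

Since $\|g_0\|^2\le(1-\eta)^2\tau=\bar m^2/\tau$, inequality (6) gives
$$\mathbb Eb_t\le C\Delta/N_-.\tag{7}$$

**Screened methods.** Let the Byzantine workers send zero. While $x^t\in\mathcal A$, we have $\langle g_0,x^t-x^{t+1}\rangle\le b_t$. Leaving $\mathcal A$ by time $T$ thus requires $\sum_{t<T}b_t>\Delta/2$. By (7) and Markov's inequality, this has probability at most $CT/N_-$. This proves property 2.

**The attack.** Set $s=\sqrt{\alpha\min\{1,\beta T\}}\le1$. If no honest score is positive, the Byzantine workers send zero. The iterate then stays in place, and the honest share of $p^t$ is $\alpha\le\alpha/s$.

Otherwise, let $j$ be an honest worker with the largest score. Every Byzantine worker sends $sy_j^t$, which has score
$$s\langle\nabla f_0(x^t),u_j^t\rangle-\frac{L\gamma}2s^2\|u_j^t\|^2\ge s\theta_j^t.$$
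The honest share of $p^t$ is then at most
$$\frac{G}{G+(M-G)s}\le\frac\alpha s.$$
In either case, the weight recursion gives, for every $t<T$,
$$\sum_{i\in\mathcal G}\omega_i^t\le\alpha+\big(1-(1-\beta)^{t+1}\big)\frac\alpha s\le\alpha+\min\{1,\beta T\}\frac\alpha s=\alpha+s.$$

While $x^t\in\mathcal A$, an accepted honest message contributes at most $b_t$ per unit of weight, and a Byzantine message contributes at most $sb_t$. Therefore
$$\langle g_0,x^t-x^{t+1}\rangle\le(\alpha+2s)\,b_t\le3\kappa(T)\,b_t.$$
By (7), the probability of leaving $\mathcal A$ by time $T$ is at most $CT\kappa(T)/N_-$. This is at most $1/10$ when $T\le c\Psi(N_-)$, which proves property 1. ∎

*Proof of Theorem 3.* The hypothesis means that $\eta\ge1-\varepsilon^2$. Let
$$A=\operatorname{diag}(1+\varepsilon,1-\varepsilon,1,\dots,1),\qquad S=A^{1/2},\qquad g=\sqrt{\tau/2}\,\big(\sqrt{1-\varepsilon},\sqrt{1+\varepsilon},0,\dots,0\big).$$
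The matrix $S$ is an $(\varepsilon,\delta)$-JL transform. We have $\|g\|^2=\tau$ and $\langle g,Ag\rangle=\|Ag\|^2=(1-\varepsilon^2)\tau$.

Put $z=Ag/\|Ag\|$, and let $B$ be a Householder reflection with $B\hat g=z$. Take $f_i=f=\frac L4\|x\|^2$ and $x^0=2g/L$. Define a quadratic function $f_0$ by
$$\nabla f_0(x)=\nabla f(x)-\frac1{\sqrt\eta}\,B\Big(\eta_1\nabla f(x)+\frac{\eta_0}\tau g\Big).$$
Its Hessian $\frac L2(I-\eta_1\eta^{-1/2}B)$ is symmetric. Its eigenvalues lie in $(0,L)$, because $\eta_1\eta^{-1/2}\le\sqrt{\eta_1}<1$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\nabla f_0(x)-\nabla f(x)\|^2\le\frac1\eta\Big(\eta_1\|\nabla f(x)\|+\frac{\eta_0}{\sqrt\tau}\Big)^2\le\eta_1\|\nabla f(x)\|^2+\eta_0.$$
Thus Assumptions 1–3 hold with a finite $\Delta$.

At $x^0$, every honest lifted message equals $Ag$, while $\nabla f_0(x^0)=g-\sqrt{\eta\tau}\,z$. Hence
$$\langle\nabla f_0(x^0),z\rangle=\sqrt\tau\big(\sqrt{1-\varepsilon^2}-\sqrt\eta\big)\le0.$$
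No message passes the score test at any positive stepsize, so the iterate never moves. ∎
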